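# A Short Convergence Proof for the Kallio–Rosa Algorithm on Differentiable Convex Programs with a Saddle Point

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short proof of the convergence theorem for the saddle point algorithm of Kallio and Rosa. The setting is theirs: a finite-dimensional convex program with differentiable functions and simple bounds, whose Lagrangian has a saddle point. Such a point exists if the program is solvable and satisfies a Slater condition. The original argument examines arbitrary convergent sequences and bounds the perturbation step size from below near nonoptimal points. We show that this work can be omitted. The iterates never move away from any saddle point, so one optimal cluster point suffices. If the line search backtracks infinitely often, the rejected trials supply such a point. Otherwise the step sizes eventually stop decreasing, and the accepted trials supply it. The proof also shows that the positive floor on the first trial step is not needed.

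**Key words:** Convex Programming, Saddle Points, Perturbation Methods, Backtracking, Fejér Monotonicity.

## 1. Introduction

Our aim is to simplify the proof of Theorem 1 of Kallio and Rosa [6], which concerns the following problem. Let $X=\{x\in R^n \mid l\le x\le u\}$ be nonempty, with infinite bounds allowed, and let $I$ and $J$ be disjoint finite index sets. The functions $f$ and $g_i$, $i\in I$, are convex and differentiable on $R^n$, or on some open convex set containing $X$. The functions $g_i$, $i\in J$, are affine. Writing $g=(g_I,g_J)$, with values in $R^m$, the problem is

$$\min_{x\in X}\ \{f(x)\mid g_I(x)\le 0,\ g_J(x)=0\}. \tag{1.1}$$

Put $Y=\{y\in R^m\mid y_I\ge 0\}$ and $Z=X\times Y$. The Lagrangian is $L(x,y)=f(x)+y^Tg(x)$, its gradient in $x$ is denoted by $L_x$, and the dual problem is

$$\max_{y\in Y}\ \inf_{x\in X} L(x,y). \tag{1.2}$$

We call $\hat z=(\hat x,\hat y)\in Z$ a saddle point when

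$$L(\hat x,y)\le L(\hat x,\hat y)\le L(x,\hat y)\qquad \forall\,(x,y)\in Z. \tag{1.3}$$

Kallio and Ruszczyński [8] introduced a class of saddle point methods in which gradients are taken at perturbed points. Kallio and Rosa [6, 7] applied it to (1.1), generating the perturbed points by a backtracking search. Later variants include the interior point method of Iusem and Kallio [5] and the distributed method of Chang, Nedić and Scaglione [4], whose analysis assumes compact primal sets and Lipschitz objective gradients.

The proof in [6] verifies three conditions on the perturbation and refers to [8] for the rest. Nearly all of its effort goes into the third condition: whenever a certain gap tends to zero along a convergent sequence, the limit is a saddle point. Our proof bypasses this condition and quotes no result of [6] or [8]. Its ingredients are classical, namely the distance estimate for Polyak's step size [10], on which methods such as [8] rest, and the inspection of the last rejected trial of a line search (see [3]).

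Two textbook facts will be used. First, the projection $[\ ]_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies

$$(v-[v]_C)^T(w-[v]_C)\le 0\qquad \forall\, w\in C. \tag{1.4}$$

Second, a differentiable convex function on an open convex set has a continuous gradient [11, Corollary 25.5.1]. Thus $L_x$ is continuous on $Z$.

Section 2 states the algorithm, one lemma and the theorem. The theorem is proved in Section 3, and the proof is compared with earlier ones in Section 4.

## 2. The method

We describe the perturbation first and the update afterwards. Fix parameters $\omega,\theta\in(0,1)$, $\gamma\in(0,2)$, $\bar\alpha>0$ and $\check\alpha\in[0,\bar\alpha]$. In [6], $\check\alpha$ is required to be positive.

For $(x,y)\in Z$, the perturbation directions are

$$e_x=\frac{x-[x-\bar\alpha L_x(x,y)]_X}{\bar\alpha},\qquad e_y=\frac{[y+\bar\alpha g(x)]_Y-y}{\bar\alpha}. \tag{2.1}$$

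Both are continuous functions on $Z$.

**Perturbation Mapping**

*Begin.* Given $(x,y)\in Z$ and the previous step size $\alpha^->0$, put

$$\alpha=\min[\,\bar\alpha,\ \max(\check\alpha,(1+\theta)\alpha^-)\,]. \tag{2.2}$$

*Trial.* Accept $\alpha$ if it passes the Goldstein test

$$L(x,y)-L(x-\alpha e_x,y)\ \ge\ \omega\alpha\, e_x^TL_x(x,y). \tag{2.3}$$

If it fails, reject it and repeat Trial with $(1-\theta)\alpha$.

*Completion.* Return the accepted $\alpha$, the points $\xi=x-\alpha e_x$ and $\eta=y+\bar\alpha e_y$, and the gap $E=L(x,\eta)-L(\xi,y)$. □

This is the mapping of [6] without two redundant instructions. The points $\xi$ and $\eta$ need no projection, since $\eta\in Y$ and $x-\alpha e_x\in X$ for $0\le\alpha\le\bar\alpha$. The case $e_x^TL_x(x,y)=0$ needs no separate rule: by (2.6) below it implies $e_x=0$, so the first trial is accepted with $\xi=x$.

Whichever way the test goes, it bounds $\|e_x\|$:

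**Lemma 1.** *For every $(x,y)\in Z$ the following hold.*

1. *If $e_x=0$ and $e_y=0$, then $(x,y)$ is a saddle point.*

2. *If a trial step $\alpha$ is rejected, then*
$$0<(1-\omega)\|e_x\|<\|L_x(x,y)-L_x(x-\alpha e_x,y)\|. \tag{2.4}$$

3. *After finitely many trials a step $\alpha>0$ is accepted, and*
$$E\ \ge\ \omega\alpha\|e_x\|^2+\bar\alpha\|e_y\|^2. \tag{2.5}$$

**Proof:** Write $c=L_x(x,y)$. Applying (1.4) to the projections in (2.1) gives, for all $(x',y')\in Z$,

$$(c-e_x)^T(x'-x+\bar\alpha e_x)\ge 0,\qquad (g(x)-e_y)^T(y-y'+\bar\alpha e_y)\ge 0.$$

If $e_x=0$ and $e_y=0$, these inequalities say that $x$ minimizes the convex function $L(\cdot,y)$ on $X$ and that $y$ maximizes $L(x,\cdot)$ on $Y$. This is Part 1. In general, the choice $(x',y')=(x,y)$ yields

$$e_x^Tc\ge\|e_x\|^2,\qquad e_y^Tg(x)\ge\|e_y\|^2. \tag{2.6}$$

Let $\alpha$ be rejected, and write $c'=L_x(x-\alpha e_x,y)$. By convexity and the failure of (2.3),

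$$\alpha\, e_x^Tc'\ \le\ L(x,y)-L(x-\alpha e_x,y)\ <\ \omega\alpha\, e_x^Tc .$$

Hence $e_x^T(c-c')>(1-\omega)e_x^Tc\ge(1-\omega)\|e_x\|^2$. This forces $e_x\ne0$, and the Cauchy–Schwarz inequality gives (2.4).

The right side of (2.4) tends to zero with $\alpha$, so the rejections cannot continue forever. For the accepted step, (2.3) gives

$$E=[L(x,y)-L(\xi,y)]+[L(x,\eta)-L(x,y)]\ \ge\ \omega\alpha\, e_x^Tc+\bar\alpha\, e_y^Tg(x),$$

and (2.5) follows from (2.6). □

In terms of $z^k=(x^k,y^k)$, the algorithm of [6] reads:

**Saddle Point Algorithm**

*Initialization.* Take any $z^0\in Z$ and $\alpha_{-1}>0$, and start with $k=0$.

*Perturbation.* Apply the Perturbation Mapping at $z^k$ with $\alpha^-=\alpha_{k-1}$. Denote the resulting quantities by $e_x^k$, $e_y^k$, $\alpha_k$, $\xi^k$, $\eta^k$ and $E_k$.

*Stopping test.* Terminate if $E_k=0$.

*Update.* Let $T_k$ be the cone of feasible directions of the box $Z$ at $z^k$. This is a closed convex cone containing $Z-z^k$. Put

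$$h^k=\big(-L_x(x^k,\eta^k),\ g(\xi^k)\big),\qquad d^k=[h^k]_{T_k}, \tag{2.7}$$

$$z^{k+1}=[z^k+\tau_kd^k]_Z,\qquad \tau_k=\gamma E_k/\|d^k\|^2, \tag{2.8}$$

and proceed to iteration $k+1$. □

**Theorem 1** (Kallio and Rosa [6], for $\check\alpha>0$). *In the setting of Section 1, suppose that one of the following holds:*

*(a) $L$ has a saddle point on $Z$;*

*(b) problem (1.1) has an optimal solution, $0\in\operatorname{int} g_J(X)$, and some $x^*\in X$ satisfies $g_I(x^*)<0$ and $g_J(x^*)=0$.*

*Then the algorithm is well defined, and it either stops at a saddle point or generates a sequence converging to one. The two components of this point solve (1.1) and (1.2).*

## 3. Convergence

**Proof of Theorem 1:** By Lagrangian duality, (b) implies (a), and the components of a saddle point solve (1.1) and (1.2). Both facts are recalled with proofs at the end of this section. We therefore assume (a).

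By Lemma 1, every search terminates, $E_k\ge0$, and $E_k=0$ occurs only at a saddle point.

*Step 1: The distance to every saddle point decreases.* Let $E_k>0$, and let $\hat z$ be any saddle point. Since $L$ is convex in $x$ and affine in $y$,

$$(h^k)^T(\hat z-z^k)\ \ge\ L(x^k,\eta^k)-L(\hat x,\eta^k)+L(\xi^k,\hat y)-L(\xi^k,y^k)\ \ge\ E_k,$$

where the second inequality uses (1.3). The point $w=d^k+(\hat z-z^k)$ lies in $T_k$, so (1.4) gives $(d^k)^T(\hat z-z^k)\ge (h^k)^T(\hat z-z^k)\ge E_k$. In particular $d^k\neq0$, and (2.8) is well defined. As the projection onto $Z$ is nonexpansive,

$$\begin{aligned}\|z^{k+1}-\hat z\|^2&\le\|z^k-\hat z\|^2-2\tau_kE_k+\tau_k^2\|d^k\|^2\\ &=\|z^k-\hat z\|^2-\gamma(2-\gamma)E_k^2/\|d^k\|^2.\end{aligned}\tag{3.1}$$

From now on, suppose that the algorithm does not stop.

*Step 2: The gap tends to zero.* By (3.1) the iterates are bounded, and by continuity so are $e_x^k$ and $e_y^k$. Hence one compact set $B\subset Z$ contains all the points $(x^k,\eta^k)$ and $(x^k-\alpha e_x^k,y^k)$, $0\le\alpha\le\bar\alpha$. It follows that $\|d^k\|\le\|h^k\|$ is bounded. Summing (3.1) now shows that $E_k\to0$, and (2.5) gives

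$$e_y^k\to0,\qquad \alpha_k\|e_x^k\|^2\to0. \tag{3.2}$$

*Step 3: A subsequence of $e_x^k$ tends to zero.* Let $K$ be the set of iterations in which some trial is rejected.

If $K$ is finite, then (2.2) gives $\alpha_k\ge\alpha_{k-1}>0$ for all large $k$, so $e_x^k\to0$ by (3.2).

If $K$ is infinite, let $\beta_k=\alpha_k/(1-\theta)\le\bar\alpha$ be the last rejected step in iteration $k\in K$. By (3.2), $\|\beta_ke_x^k\|^2\le\bar\alpha\beta_k\|e_x^k\|^2\to0$ along $K$. Since $L_x$ is uniformly continuous on $B$, inequality (2.4) with $\alpha=\beta_k$ gives $e_x^k\to0$ along $K$.

*Step 4: The whole sequence converges.* Let $\bar z$ be a cluster point of the iterates along the subsequence of Step 3. By continuity, $e_x$ and $e_y$ vanish at $\bar z$, so $\bar z$ is a saddle point by Lemma 1. Then (3.1) applies with $\hat z=\bar z$. The distances $\|z^k-\bar z\|$ decrease and have a subsequence tending to zero, so $z^k\to\bar z$. □

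**The Duality Facts**

These are standard (see [1, Section 6.2]) and are quoted without proof in [6]. We include the usual arguments for completeness.

The value $\sup_{y\in Y}L(x,y)$ equals $f(x)$ if $x\in X$ is feasible, and $+\infty$ otherwise. At a saddle point, $\sup_{y\in Y} L(\hat x,y)=L(\hat x,\hat y)=\inf_{x\in X} L(x,\hat y)$. No dual value exceeds a primal value, so $\hat x$ and $\hat y$ are optimal.

Now assume (b), and let $\hat x$ solve (1.1). The convex set

$$A=\{(t,v)\mid t\ge f(x)-f(\hat x),\ v_I\ge g_I(x),\ v_J=g_J(x)\ \text{ for some } x\in X\}$$

contains the origin but no point $(t,0)$ with $t<0$. By the supporting hyperplane theorem, some $(\lambda,\mu)\ne0$ satisfies $\lambda t+\mu^Tv\ge0$ on $A$. Since $t$ and $v_I$ can be increased freely, $\lambda\ge0$ and $\mu\in Y$. Moreover,

$$\lambda(f(x)-f(\hat x))+\mu^Tg(x)\ge0\qquad\forall\, x\in X.$$

If $\lambda=0$, then $x=x^*$ gives $\mu_I=0$, and $0\in\operatorname{int}g_J(X)$ then gives $\mu_J=0$, which is impossible. So $\hat y=\mu/\lambda$ satisfies $L(\hat x,y)\le f(\hat x)\le L(x,\hat y)$ for all $(x,y)\in Z$. Taking $(x,y)=(\hat x,\hat y)$ shows that $f(\hat x)=L(\hat x,\hat y)$, and (1.3) follows.

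## 4. Comparison with Earlier Proofs

Steps 1, 2 and 4 form the usual Fejér monotonicity argument for a Polyak step [10]. They cover what [6] leaves to Kallio and Ruszczyński [8], and no originality is claimed for them.

The saving lies in the treatment of the line search. Condition 3 of Lemma 1 in [6] is proved by contradiction at a nonoptimal limit point. After a case distinction on the dual part of the gap, that proof has to

- bound the slope $e_x^TL_x$ away from zero on a ball around the point;
- introduce the excess in the Goldstein test and choose a reference step at which it is positive;
- extend this positivity to a ball by continuity, and to all smaller steps by concavity;
- use $\check\alpha>0$ to bound the accepted step from below throughout the ball.

Here inequality (2.4) and Step 3 replace all of this, and we never estimate how far backtracking can reduce a step. The same inequality proves that each search terminates.

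Condition 3 is in fact false in the generality of Theorem 1. Take $f(x)=x^2/2$ on $X=R$ with no constraints, and let $\bar\alpha=1$, $\check\alpha=0$ and $\omega=1/2$. At the nonoptimal point $x=1$, every $\alpha\in(0,1]$ is accepted, with gap $\alpha-\alpha^2/2$. Calling the mapping at this point with $\alpha^-\to0$ makes the gap tend to zero. Our proof is unaffected, because it uses only the step sizes of an actual run and selects its own subsequence.

The last rejected trial is a standard tool for the Armijo rule [3]. Tseng [12] and Bello Cruz and Nghia [2] combine it with Fejér monotonicity to analyze splitting methods without Lipschitz constants. The proof of Theorem 4.2 in [2] is the closest model for Step 3 known to us. There the search restarts from a fixed step, and every cluster point is examined. Aiming only at a subsequence of small residuals is familiar from trust region methods [9, Chapter 4]. In the unconstrained case, (2.4) has the form of a failure of the extragradient step size condition studied by Yoon et al. [13].

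Our comparison is with the proof in the working paper [6]. The journal version [7] and the full texts of [5] and [8] have not been checked against it.

## 5. Conclusions

For a differentiable convex program whose Lagrangian has a saddle point, convergence of the Kallio–Rosa algorithm follows from three inequalities: (2.4) for a rejected trial, (2.5) for an accepted trial, and (3.1) for the update. No local lower bound on the perturbation step is required. The theorem of [6] is obtained under its original hypotheses, and it remains valid for $\check\alpha=0$.

## References

[1] M.S. Bazaraa, H.D. Sherali and C.M. Shetty, *Nonlinear Programming: Theory and Algorithms*, 3rd ed., Wiley, 2006.

[2] J.Y. Bello Cruz and T.T.A. Nghia, "On the Convergence of the Forward-Backward Splitting Method with Linesearches," arXiv:1501.02501, 2015.

[3] D.P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

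[4] T.-H. Chang, A. Nedić and A. Scaglione, "Distributed Constrained Optimization by Consensus-Based Primal-Dual Perturbation Method," arXiv:1304.5590, 2013.

[5] A.N. Iusem and M. Kallio, "An Interior Point Method for Constrained Saddle Point Problems," *Computational and Applied Mathematics* 23 pp 1-31 (2004).

[6] M. Kallio and C.H. Rosa, "Large-Scale Convex Optimization via Saddle Point Computation," Working Paper WP-94-107, IIASA, Laxenburg, 1994.

[7] M. Kallio and C.H. Rosa, "Large-Scale Convex Optimization via Saddle Point Computation," *Operations Research* 47 pp 93-101 (1999).

[8] M. Kallio and A. Ruszczyński, "Perturbation Methods for Saddle Point Computation," Working Paper WP-94-38, IIASA, Laxenburg, 1994.

[9] J. Nocedal and S.J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[10] B.T. Polyak, "Minimization of Unsmooth Functionals," *USSR Computational Mathematics and Mathematical Physics* 9(3) pp 14-29 (1969).

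[11] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[12] P. Tseng, "A Modified Forward-Backward Splitting Method for Maximal Monotone Mappings," *SIAM Journal on Control and Optimization* 38 pp 431-446 (2000).

[13] T. Yoon, S. Choudhury, E. Greenberg and N. Loizou, "Polyak-Type Extragradient Methods for Monotone Root-Finding Problems," arXiv:2609.26581, 2026.
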